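\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\dg}[1]{\|#1\|_{h,\rho}}
\DeclareMathOperator{\dist}{dist}

\title{A $p$-robust additive Schwarz preconditioner for discontinuous Galerkin methods on polytopic grids, with upper and lower bounds on the coarse space dimension}
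\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we ask how large a coarse space is needed to precondition the standard interior penalty discontinuous Galerkin method on polytopic grids uniformly in the polynomial degree $p$. On quasi-uniform, shape-regular grids in dimension $d=2,3$, we construct a two-level additive Schwarz method with overlap of the order of the mesh size. Its condition number is independent of the mesh size, of $p$, of the subdomains, and of the jumps of an elementwise constant diffusion coefficient. If each element has at most $\nu$ facets, the coarse space has $\mathcal{O}(\nu p^{d-2}\log^2p)$ functions per element in the overlap. For convex elements this count holds for every degree, with constants that also depend on a non-degeneracy parameter of the facets. For general elements it holds for all but any prescribed fraction of the degrees in each dyadic range. Finally, we exhibit grids with non-convex elements on which every $p$-robust preconditioner that is local up to a low-rank correction needs a rank of at least the same order, apart from the logarithms.
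\end{abstract}

\noindent\textbf{Keywords:} Domain decomposition, polytopic grids, discontinuous Galerkin methods, $p$-robustness, spectral coarse spaces.

\section{Introduction}

Discontinuous Galerkin (DG) methods can be posed on very general polygonal and polyhedral grids by using, on each element, the polynomials of total degree $p$ in the physical coordinates \cite{Bassi,CGH,CDGH}. A complicated geometry can then be covered by a moderate number of agglomerated elements, and accuracy can be gained by raising $p$. The price is a linear system whose conditioning deteriorates quickly with $p$. One would therefore like a preconditioner which is built from small independent problems and a small coarse problem, and which is insensitive to $p$.

On standard grids such preconditioners are known. Pavarino \cite{Pavarino} and Sch\"oberl, Melenk, Pechstein and Zaglmayr \cite{SMPZ} proved that overlapping patches and a lowest-order coarse space suffice for conforming tensor-product and simplicial elements, respectively. For DG methods we mention \cite{BCCD,ASVZ,PK} and the recent work of Li and Zheng \cite{LZ1,LZ2} on tetrahedral and one-irregular cubical grids. These DG results rest on reference elements and on a rich conforming subspace, neither of which is at hand on a general polytopic grid. For such grids, Antonietti, Houston, Pennesi and S\"uli \cite{AHPS}, building on \cite{FK,DK,AHS}, analyzed a non-overlapping Schwarz method with subdomains of size $\HH$ and a coarse space of degree $q\le p$ on a grid of size $H$. For nested grids with convex coarse elements they bounded the condition number by a multiple of
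\[
\frac{p^2}{q}\frac Hh+\frac{p^2}{q^2}\frac{H^2}{h\HH}
\]
times the contrast of the diffusion coefficient inside the coarse elements. This is of order $p$ even when $q=p$, that is, with $\mathcal O(p^d)$ unknowns per coarse element. The multigrid analyses in \cite{AHHSV,AP} need a number of smoothing steps that grows with $p$. In the recent polytopic multigrid theory for hybrid high-order methods \cite{BM}, robustness in $p$ is observed but not proved.

The aim of this article is to remove the dependence on $p$, without altering the DG method and with overlap of order $h$ only, and to find how large a coarse space this requires. We work with quasi-uniform grids satisfying Assumption~\ref{ass:mesh} and with an arbitrary elementwise constant coefficient. Let $N_\Gamma$ be the number of elements in the overlap, and let $\nu$ bound their number of facets. We prove the following.
\begin{itemize}
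\item The condition number of our preconditioner is bounded independently of $h$, $p$, the subdomains and the coefficient. The massively parallel case of one subdomain per element is included.
\item The coarse space has dimension $\mathcal O(\nu N_\Gamma\,p^{d-2}\log^2p)$. For convex elements with non-degenerate facets this holds for every degree, with arbitrary hanging nodes. For general elements it holds, with an extra factor $1/\varepsilon$, for all but a fraction $\varepsilon$ of the degrees between $p$ and $2p$, and also for a suitable choice of element degrees between $p$ and $(1+\varepsilon)p$.
\item On a periodic family of grids with non-convex elements, this dimension is optimal up to the factor $\log^2p$, among all preconditioners that are the sum of a local matrix and a low-rank matrix.
\end{itemize}
The first two statements are Theorem~\ref{thm:main}; the third is Theorem~\ref{thm:lower} together with Remark~\ref{rem:sharp}. Thus, of the $\mathcal O(p^d)$ unknowns of an element and the $\mathcal O(p^{d-1})$ unknowns visible on its boundary, only about $p^{d-2}$ have to be treated globally.

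The obstacle to $p$-robustness is that multiplication by a partition of unity raises the degree, and lowering it again creates jumps, which are penalized with the weight $p^2/h$. We use a partition of unity of degree $\mathcal O(\log p)$, so that only the top $\mathcal O(\log p)$ degrees cause difficulty. Instead of constructing a stable degree reduction, we count the modes on which the best one is unstable. Their number is bounded by an increment, with respect to the degree, of the logarithm of a Gram determinant. This logarithm is monotone and of size $\mathcal O(p^{d-1}\log p)$, so its increments are small on average. On convex elements, dilations centred on the boundary give the required bound at every degree. The way the exceptional modes are turned into a coarse space is borrowed from spectral coarse spaces \cite{GE,GenEO}, cf.\ \cite{FLS} for a recent DG version, and from the constrained energy minimization of BDDC \cite{Dohrmann}. What is new is the a priori count of the modes and the matching lower bound.

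The article is structured as follows. Sections~\ref{sec:dg} and~\ref{sec:prec} define the DG method and the preconditioner. Section~\ref{sec:back} contains the determinant and dilation estimates, which are used in Section~\ref{sec:prelim} to count the exceptional modes. The main theorem is proved in Section~\ref{sec:cond} and the lower bound in Section~\ref{sec:sharp}.

\section{DG method on polytopic grids}\label{sec:dg}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded polytopic domain and let $f\in L^2(\Omega)$. The model problem is
\[
-\nabla\cdot(\rho\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
Let $\T_h$ be a partition of $\Omega$ into $N_h$ open Lipschitz polytopes $\kappa$ of diameter $h_\kappa\le h$, on each of which $\rho$ equals a constant $\rho_\kappa>0$. The element boundaries are split into a set $\F_h$ of planar \emph{faces}, each of which is shared by two elements or lies on $\partial\Omega$. Hanging nodes are allowed, so a face may be a proper part of a geometric \emph{facet} of an element. We write $\nu_\kappa$ for the least number of hyperplanes that cover $\partial\kappa$; it is at most the number of facets. The space of polynomials of total degree at most $k$ is $\Pp_k$, with $\Pp_k=\{0\}$ for $k<0$.

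\begin{assumption}\label{ass:mesh}
There is a constant $C_{\T}$ such that every $\kappa\in\T_h$ contains a ball of radius $h/C_{\T}$ and satisfies
\begin{align}
\|v\|_{L^2(\kappa)}&\le C_{\T}\,h\|\nabla v\|_{L^2(\kappa)}&&\text{for all }v\in H^1(\kappa)\text{ with zero mean},\label{eq:poincare}\\
\|v\|^2_{L^2(\partial\kappa)}&\le C_{\T}\,k^2h^{-1}\|v\|^2_{L^2(\kappa)}&&\text{for all }v\in\Pp_k,\ k\ge1.\label{eq:trace}
\end{align}
\end{assumption}

\begin{remark}
Assumption~\ref{ass:mesh} holds, whatever the number and the size of the faces, if each element is star-shaped with respect to a ball of radius comparable to $h$; see \cite{CDGH} for \eqref{eq:trace}. By comparing volumes, it implies that a ball of radius $\mathcal O(h)$ meets a bounded number of elements.
\end{remark}

We fix an integer $p\ge2$ and element degrees $p\le p_\kappa\le2p$, and set
\[
V_h:=\{v\in L^2(\Omega):\ v|_\kappa\in\Pp_{p_\kappa}\ \ \forall\,\kappa\in\T_h\}.
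\]
On a face shared by $\kappa^\pm$, with outward normals $\mathbf n^\pm$, let $\jump v:=v^+\mathbf n^++v^-\mathbf n^-$, and let $\avg\cdot$ and $\langle\cdot\rangle$ be the arithmetic and harmonic means of the two traces. On a boundary face $\jump v:=v\mathbf n$, and both means are the single trace. The symmetric interior penalty method seeks $u_h\in V_h$ with $\A_h(u_h,v)=\int_\Omega fv\dd x$ for all $v\in V_h$, where
\[
\A_h(u,v):=\sum_{\kappa\in\T_h}\int_\kappa\rho\nabla u\cdot\nabla v\dd x
+\sum_{F\in\F_h}\int_F\Bigl(\sigma\jump u\cdot\jump v-\langle\rho\rangle\bigl(\avg{\nabla u}\cdot\jump v+\avg{\nabla v}\cdot\jump u\bigr)\Bigr)\dd s .
\]
Here $\sigma|_F:=C_\sigma\langle\rho\rangle p_F^2/\langle h_\kappa\rangle$, and $p_F$ is the largest degree adjacent to $F$. For a uniform degree this is the method considered in \cite{AHPS}.

We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $d$, $C_\T$, $C_\sigma$ and the overlap parameter $\delta$ of Section~\ref{sec:prec}; the symbols $\gtrsim$ and $\eqsim$ are used accordingly. Any further dependence of a constant is displayed, as in $C(\ell)$. The harmonic mean satisfies $\langle\rho\rangle\le2\rho_\kappa$ on $\partial\kappa$, so
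\begin{equation}\label{eq:sigma}
\sigma\eqsim\langle\rho\rangle p^2/h\lesssim\rho_\kappa p^2/h\qquad\text{on }\partial\kappa .
\end{equation}
We take $C_\sigma$ large enough in terms of $C_\T$. Then \eqref{eq:trace} and the Cauchy--Schwarz inequality give the standard equivalence, cf.\ \cite{CDGH,AHPS},
\begin{equation}\label{eq:norm}
\A_h(v,v)\eqsim\dg v^2:=\sum_{\kappa\in\T_h}\rho_\kappa\|\nabla v\|_{L^2(\kappa)}^2+\sum_{F\in\F_h}\int_F\sigma|\jump v|^2\dd s\qquad\forall\,v\in V_h .
\end{equation}
Apart from symmetry, this is the only property of $\A_h$ that we use.

\section{Additive Schwarz preconditioner}\label{sec:prec}

Let $\Omega_1,\dots,\Omega_{N_\HH}$ be any partition of $\Omega$ into unions of elements. Fix $\delta\in(0,1]$ and define the extended subdomains
\[
\T_i:=\{\kappa\in\T_h:\ \dist(\kappa,\Omega_i)<\delta h\},\qquad i=1,\dots,N_\HH .
\]
If elements that do not touch are at least $\delta h$ apart, this adds one layer of elements to $\Omega_i$. Each element belongs to a bounded number of the $\T_i$. Those that belong to more than one form the \emph{overlap} $\T_\Gamma$, of cardinality $N_\Gamma$. An element that shares a face with an element of $\Omega_j$ belongs to $\T_j$, and hence
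\begin{equation}\label{eq:rim}
\text{if $\kappa\in\T_i$ shares a face with an element outside $\T_i$, then $\kappa\in\T_\Gamma$.}
\end{equation}

\textbf{Local solvers.} The local space $V_i$ consists of the functions in $V_h$ that vanish outside $\T_i$. The operator $R_i:V_h\to V_i$ sets a function to zero outside $\T_i$.

\medskip
\textbf{Partition of unity.} We need a piecewise polynomial partition of unity of low degree with very small jumps. It is supplied by the next lemma, which is proved in Appendix~\ref{app:pu}. We write $\kappa^r$ for the open $r$-neighbourhood of $\kappa$.

\begin{lemma}\label{lem:pu}
Let $\eta\in(0,1]$ and $r=\eta h$. There are an integer $1\le m\le C(\eta)\log p$ and a function $\varphi\ge0$ with unit integral, both the same for all elements, with the following property. Let $\kappa\in\T_h$, and let $\chi_1,\dots,\chi_N:\R^d\to[0,1]$ have Lipschitz constant at most $M/h$ and sum to one on $\kappa^r$. Fix an index $j_0$ and set, for $x\in\overline\kappa$,
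\[
\theta_j(x):=\int_{\kappa^r}\chi_j(y)\varphi(x-y)\dd y\quad(j\ne j_0),\qquad\theta_{j_0}:=1-\sum_{j\ne j_0}\theta_j .
\]
Then $\theta_j\in\Pp_m$ for all $j$ and, on $\overline\kappa$,
\[
0\le\theta_j\le1,\qquad h|\nabla\theta_j|\le M+1,\qquad|\theta_j-\chi_j*\varphi|\le p^{-2}.
\]
Moreover, $\theta_j(x)\le2p^{-2}$ if $x\in\overline\kappa$ and $\chi_j$ vanishes on $B(x,r)$.
\end{lemma}

We take $\eta=\delta/3$, and from now on $m\lesssim\log p$ denotes the corresponding degree. With $r=\delta h/3$, let
\[
\zeta_i(x):=\bigl(2r-\dist(x,\Omega_i)\bigr)_+,\qquad\chi_i:=\zeta_i\Big/\max\Bigl\{r,\sum_j\zeta_j\Bigr\}.
\]
Near any point only a bounded number of the $\zeta_j$ are non-zero, so $|\nabla\chi_i|\lesssim1/h$. The $\chi_i$ sum to one on each $\kappa^r$, and $\chi_i=0$ on $\kappa^r$ if $\kappa\notin\T_i$. We apply Lemma~\ref{lem:pu} on each element, with $j_0$ the index of the subdomain $\Omega_{j_0}$ containing it. This gives piecewise polynomials $\theta_i$ of degree at most $m$, which vanish outside $\T_i$, equal one on $\T_i\setminus\T_\Gamma$, and satisfy
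\begin{equation}\label{eq:theta}
\sum_i\theta_i=1,\qquad0\le\theta_i\le1,\qquad|\nabla\theta_i|\lesssim h^{-1},\qquad|\jump{\theta_i}|\le2p^{-2}\ \text{ on interior faces}.
\end{equation}
The last bound holds because $\chi_i*\varphi$ is continuous.

\medskip
\textbf{Exceptional modes.} For $\kappa\in\T_h$ and measurable $S\subseteq\partial\kappa$, define
\[
a_\kappa(u,v):=\int_\kappa(\nabla u\cdot\nabla v+h^{-2}uv)\dd x,\qquad b_S(u,v):=\frac{p^2}h\int_Suv\dd s,\qquad c_\kappa:=a_\kappa+b_{\partial\kappa}.
\]
We abbreviate $a_\kappa(v,v)$ to $a_\kappa(v)$, and similarly for other forms. By \eqref{eq:trace},
\begin{equation}\label{eq:ba}
b_{\partial\kappa}(v)\lesssim p^4a_\kappa(v)\qquad\forall\,v\in\Pp_{2p}.
\end{equation}
For $p\le k\le2p$, let $\Pi_{\kappa,k}$ be the $c_\kappa$-orthogonal projection of $\Pp_k$ onto $\Pp_{k-m}$. Consider the eigenvalue problem: find $\psi\in\Pp_k$ and $\lambda$ such that
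\begin{equation}\label{eq:eig}
c_\kappa(\psi-\Pi_{\kappa,k}\psi,\,w-\Pi_{\kappa,k}w)=\lambda\,a_\kappa(\psi,w)\qquad\forall\,w\in\Pp_k .
\end{equation}
It involves one element only and does not depend on $\rho$. Given a threshold $\Lambda\ge2$, we call the eigenfunctions with $\lambda>\Lambda$ \emph{exceptional}, and denote the dimension of their span by $e_\kappa(k)$.

Let $Z_\kappa\subset\Pp_{p_\kappa}$ consist of the polynomials which have zero mean on $\kappa$ and are $a_\kappa$-orthogonal to the exceptional modes for $k=p_\kappa$. Its codimension is at most $1+e_\kappa(p_\kappa)$. By \eqref{eq:poincare},
\begin{equation}\label{eq:Z}
c_\kappa(z-\Pi_{\kappa,p_\kappa}z)\le\Lambda\,a_\kappa(z)\lesssim\Lambda\|\nabla z\|^2_{L^2(\kappa)}\qquad\forall\,z\in Z_\kappa .
\end{equation}

\textbf{Coarse solver.} Let $\Pi:V_h\to V_h$ act as $\Pi_{\kappa,p_\kappa}$ on each $\kappa\in\T_\Gamma$ and as the identity on the other elements. Define the cut-off operators
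\[
X_i:V_i\to V_i,\qquad X_iv:=\theta_i\,\Pi v+\mathbf 1_{\Omega_i}(v-\Pi v).
\]
They map into $V_i$ because $\Pi$ lowers the degree by $m$ wherever $\theta_i$ is not constant. Moreover,
\begin{equation}\label{eq:sumX}
\sum_iX_iR_iv=v\qquad\forall\,v\in V_h .
\end{equation}
Let $\F_i$ be the set of faces all of whose adjacent elements lie in $\T_i$, boundary faces included, and put
\begin{gather*}
\N_i(u,v):=\sum_{\kappa\in\T_i}\int_\kappa\rho\nabla u\cdot\nabla v\dd x+\sum_{F\in\F_i}\int_F\sigma\jump u\cdot\jump v\dd s,\\
Z_i:=\{z\in V_i:\ z|_\kappa\in Z_\kappa\ \ \forall\,\kappa\in\T_i\cap\T_\Gamma\},\qquad
W_i:=\{w\in V_i:\ \N_i(w,z)=0\ \ \forall\,z\in Z_i\}.
\end{gather*}
The form $\N_i$ is positive definite on $Z_i$. Indeed, if $\N_i(z)=0$, then $z$ is constant on each face-connected component of $\T_i$. Such a component has a face on $\partial\Omega$ or, by \eqref{eq:rim}, contains an element of $\T_\Gamma$; in either case the constant is zero. Hence $V_i=Z_i\oplus W_i$, and $W_i$ is obtained by one constrained local solve for each constraint defining $Z_i$. The coarse space is
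\begin{equation}\label{eq:V0}
V_0:=\sum_{i=1}^{N_\HH}X_iW_i,\qquad\text{so that}\qquad\dim V_0\lesssim\sum_{\kappa\in\T_\Gamma}\bigl(1+e_\kappa(p_\kappa)\bigr).
\end{equation}
It is spanned by functions each of which is supported in one extended subdomain.

With $P_i$ the $\A_h$-orthogonal projection of $V_h$ onto $V_i$, the additive Schwarz operator is $P_{ad}:=\sum_{i=0}^{N_\HH}P_i$. We write $K(\cdot)$ for the ratio of the largest to the smallest eigenvalue.

\section{Analytical background}\label{sec:back}

This section contains the two tools with which we estimate $e_\kappa(k)$. The element $\kappa$ is fixed, and polynomial spaces and operators on them are normed by $a_\kappa$.

For $0\le k\le2p$ and $S\subseteq\partial\kappa$, let $\tau_1(k,S)\ge\tau_2(k,S)\ge\dots$ be the singular values of the trace map $\gamma_S:(\Pp_k,a_\kappa)\to(L^2(S),b_S)$, continued by zeros. We define
\[
\Phi(k,S):=\sum_{j\ge1}\log\bigl(1+\tau_j(k,S)^2\bigr),
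\]
and $\Phi(k,S):=0$ for $k<0$. Thus $\Phi(k,S)$ is the logarithm of the determinant of $a_\kappa+b_S$ in an $a_\kappa$-orthonormal basis of $\Pp_k$. By the min-max principle, it is non-decreasing in $k$ and in $S$. Since $\partial\kappa$ lies in $\nu_\kappa$ hyperplanes, the rank of $\gamma_S$ is at most $\nu_\kappa(2p+1)^{d-1}$. Also $\tau_1(k,S)\lesssim p^2$ by \eqref{eq:ba}. Therefore
\begin{equation}\label{eq:Phi}
0\le\Phi(k,S)\lesssim\nu_\kappa\,p^{d-1}\log p .
\end{equation}

\begin{lemma}\label{lem:det}
Let $0\le k\le2p$, $n\ge1$, and $\mathcal Q(v):=\min_{w\in\Pp_{k-n}}(a_\kappa+b_S)(v-w)$. The number of eigenvalues of the quadratic form $\mathcal Q$ on $(\Pp_k,a_\kappa)$ that exceed $2$ is at most
\[
\bigl(\Phi(k,S)-\Phi(k-n,S)\bigr)/\log2 .
\]
\end{lemma}

\begin{proof}
Extend an $a_\kappa$-orthonormal basis of $\Pp_{k-n}$ to one of $\Pp_k$. Let $G\ge I$ be the matrix of $a_\kappa+b_S$ in this basis, with blocks $G_{11},G_{12},G_{21},G_{22}$; the first block is empty if $k<n$. The matrix of $\mathcal Q$ is $\operatorname{diag}(0,\Sigma)$, where $\Sigma=G_{22}-G_{21}G_{11}^{-1}G_{12}$. Since $G\ge I$, all eigenvalues of $\Sigma$ are at least one. Their product is
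\[
\det\Sigma=\det G/\det G_{11}=\exp\bigl(\Phi(k,S)-\Phi(k-n,S)\bigr),
\]
and the claim follows.
\end{proof}

The second tool says that a slight dilation lowers the degree, up to a very small error.

\begin{lemma}\label{lem:dil}
Let $\kappa$ be convex and $z\in\overline\kappa$. Let $k,n,s$ be integers with $1\le n\le k/2$ and $s\ge n$, and define $D:\Pp_k\to\Pp_k$ by $Dv(x):=v(z+e^{-1/k}(x-z))$. Then $\|D\|\le e^{d/(2k)}$, and there is a linear operator $E$ on $\Pp_k$ such that
\[
(D^s-E)\Pp_k\subseteq\Pp_{k-n},\qquad\|E\|\le3\cdot10^n\,(5/6)^s .
\]
\end{lemma}

\begin{proof}
The dilation maps $\kappa$ into itself, so the bound on $D$ follows by a change of variables. On polynomials that are homogeneous of degree $j$ in $x-z$, the operator $D$ is multiplication by $e^{-j/k}$. Let $\pi$ be the polynomial of degree less than $n$ that interpolates $t\mapsto t^s$ at the points $t_l=e^{-(k-l)/k}$, $l=0,\dots,n-1$, and let $E:=\pi(D)$. Then $D^s-E$ annihilates the homogeneous components of degrees $k-n+1,\dots,k$ and multiplies the others by scalars. Hence it maps into $\Pp_{k-n}$.

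In Newton's form, $\pi(t)=\sum_{i<n}\pi_i\prod_{l<i}(t-t_l)$. All nodes lie in $(0,e^{-1/2}]$, so the mean value formula for divided differences gives $0\le\pi_i\le\binom si e^{-(s-i)/2}$. Further, $\|D-t_lI\|\le2e^{d/(2k)}$, and $2^i\le10^n5^{-i}$ for $i<n$. Thus
\[
\|E\|\le e^{d/4}\sum_{i<n}\binom si e^{-(s-i)/2}\,2^i\le e^{d/4}\,10^n\bigl(e^{-1/2}+\tfrac15\bigr)^s .
\]
It remains to note that $e^{d/4}<3$ and $e^{-1/2}+1/5<5/6$.
\end{proof}

\section{Preliminary results}\label{sec:prelim}

We now count the exceptional modes, beginning with general elements.

\begin{theorem}\label{thm:avg}
Under Assumption~\ref{ass:mesh}, for every $\kappa\in\T_h$ and every $\Lambda\ge2$,
\[
\sum_{k=p}^{2p}e_\kappa(k)\lesssim\nu_\kappa\,p^{d-1}\log^2p .
\]
\end{theorem}

\begin{proof}
The left-hand side of \eqref{eq:eig} is the bilinear form of $\mathcal Q$ in Lemma~\ref{lem:det}, for $S=\partial\kappa$ and $n=m$. By that lemma, monotonicity and telescoping,
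\[
(\log2)\sum_{k=p}^{2p}e_\kappa(k)\le\sum_{k=0}^{2p}\bigl(\Phi(k,\partial\kappa)-\Phi(k-m,\partial\kappa)\bigr)\le m\,\Phi(2p,\partial\kappa).
\]
Now use \eqref{eq:Phi} and $m\lesssim\log p$.
\end{proof}

On convex elements no averaging over the degree is needed. For $z\in\partial\kappa$, let $\Gamma_z$ be the union of the closed facets of $\kappa$ that contain $z$, and let $\Gamma_z(t):=z+t(\Gamma_z-z)$ for $0<t\le1$. These subsets of $\partial\kappa$ increase with $t$. The next lemma trades a loss of degree for a small decrease of $t$, and then averages over $t$.

\begin{lemma}\label{lem:cone}
Let $\kappa$ be convex, $z\in\partial\kappa$, $\ell\in(0,1)$, $p\le k\le2p$ and $n\ge1$. There is a $t\in[1-\ell,1]$ such that
\[
\Phi(k,\Gamma_z(t))-\Phi(k-n,\Gamma_z(t))\lesssim\ell^{-1}\nu_\kappa\,p^{d-2}(n+\log p)\log p .
\]
\end{lemma}

\begin{proof}
If $n>k/2$, the claim follows from \eqref{eq:Phi}. Otherwise apply Lemma~\ref{lem:dil}. By \eqref{eq:ba} we can choose $n\le s\lesssim n+\log p$ so that $\|E\|\le1/p$ and $\|\gamma_{\partial\kappa}E\|\le1/p$. Put $\mu:=e^{-s/k}$ and $T:=D^s-E$. Then $T$ maps $\Pp_k$ into $\Pp_{k-n}$, and
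\[
\|T\|\le\alpha:=\mu^{-d/2}+1/p,\qquad0\le\log\alpha\lesssim s/p .
\]
For $0<t\le1$, a change of variables gives
\[
b_{\Gamma_z(t)}(D^sv)=\mu^{1-d}\,b_{\Gamma_z(\mu t)}(v)\ge b_{\Gamma_z(\mu t)}(v).
\]
Hence $\tau_j(k,\Gamma_z(\mu t))$ is at most the $j$th singular value of $\gamma_{\Gamma_z(t)}D^s=\gamma_{\Gamma_z(t)}T+\gamma_{\Gamma_z(t)}E$. By the min-max principle,
\[
\tau_j(k,\Gamma_z(\mu t))\le\alpha\,\tau_j(k-n,\Gamma_z(t))+1/p .
\]
The function $\tau\mapsto\log(1+\tau^2)$ is $1$-Lipschitz, and it grows by at most $2\log\alpha$ when $\tau$ is multiplied by $\alpha$. Summing over $j\le\nu_\kappa(2p+1)^{d-1}$, we get
\begin{equation}\label{eq:shift}
\Phi(k,\Gamma_z(\mu t))-\Phi(k-n,\Gamma_z(t))\lesssim\nu_\kappa\,p^{d-2}s .
\end{equation}
Next, consider the differences $\Phi(k,\Gamma_z(\mu^i))-\Phi(k,\Gamma_z(\mu^{i+1}))$ for the integers $0\le i<\ell k/s$. There are at least $\ell k/s$ of them, and their sum is at most $\Phi(k,\Gamma_z)$. By \eqref{eq:Phi}, some $t=\mu^i\ge e^{-\ell}\ge1-\ell$ therefore satisfies
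\[
\Phi(k,\Gamma_z(t))-\Phi(k,\Gamma_z(\mu t))\lesssim\ell^{-1}\nu_\kappa\,p^{d-2}s\log p .
\]
Adding \eqref{eq:shift} completes the proof.
\end{proof}

To pass from the sets $\Gamma_z(t)$ to the whole boundary, we use the following measure of non-degeneracy.

\begin{definition}\label{def:reg}
Let $\ell\in(0,1)$. A convex element $\kappa$ is \emph{$\ell$-regular} if for every $x\in\overline\kappa$ there is a $z\in\partial\kappa$ with $\partial\kappa\cap B(x,\ell h)\subseteq\Gamma_z(1-\ell)$.
\end{definition}

\begin{remark}
Every convex polytope is $\ell$-regular for some $\ell>0$. To see this, let $x\in\partial\kappa$ and let $G$ be the intersection of the facets containing $x$. By Carath\'eodory's theorem, $x\in z+(1-1/d)(G-z)$ for some vertex $z$ of $G$. For $t=1-1/(2d)$, both $x$ and $z+(x-z)/t$ lie in the relative interior of $G$, so $\Gamma_z(t)$ is a neighbourhood of $x$ in $\partial\kappa$. Compactness now gives $\ell$. By an affine change of variables, one value of $\ell$ serves for all simplices and parallelepipeds that satisfy Assumption~\ref{ass:mesh}. The condition concerns facets and not faces, so it places no restriction on hanging nodes.
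\end{remark}

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{ass:mesh} hold. There is a $\Lambda_0(\ell)\ge2$ such that, if $\kappa$ is convex and $\ell$-regular and $\Lambda\ge\Lambda_0(\ell)$, then
\[
e_\kappa(k)\le C(\ell)\,\nu_\kappa\,p^{d-2}\log^2p\qquad\text{for every }k=p,\dots,2p .
\]
\end{theorem}

\begin{proof}
Let $r=\ell h/4$, and cover $\overline\kappa$ by $N\le C(\ell)$ balls $B(x_j,r)$ with $x_j\in\overline\kappa$. Let $z_j$ correspond to $x_j$ in Definition~\ref{def:reg}. Apply Lemma~\ref{lem:pu}, with $\eta=\ell/4$, to the functions
\[
(3r-|x-x_j|)_+\Big/\max\Bigl\{r,\sum_i(3r-|x-x_i|)_+\Bigr\},\qquad j=1,\dots,N,
\]
which sum to one on $\kappa^r$. We obtain polynomials $\vartheta_j$ of degree at most $m'\le C(\ell)\log p$, which sum to one and satisfy
\[
0\le\vartheta_j\le1,\quad h|\nabla\vartheta_j|\le C(\ell)\quad\text{on }\overline\kappa,\qquad\vartheta_j\le2p^{-2}\quad\text{on }\partial\kappa\setminus\Gamma_{z_j}(1-\ell).
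\]
Set $n=m+m'$. By Lemmas~\ref{lem:det} and~\ref{lem:cone}, for each $j$ there is a subspace $Y_j\subseteq\Pp_k$ of codimension at most $C(\ell)\nu_\kappa p^{d-2}\log^2p$, such that each $v\in Y_j$ admits a $w_j\in\Pp_{k-n}$ with
\[
a_\kappa(v-w_j)+b_{\Gamma_{z_j}(1-\ell)}(v-w_j)\le2a_\kappa(v).
\]
Let $v\in Y:=\bigcap_jY_j$ and $w:=\sum_j\vartheta_jw_j\in\Pp_{k-m}$. Then $v-w=\sum_j\vartheta_j(v-w_j)$ and, by \eqref{eq:ba},
\[
c_\kappa\bigl(\vartheta_j(v-w_j)\bigr)\le C(\ell)\,a_\kappa(v-w_j)+b_{\Gamma_{z_j}(1-\ell)}(v-w_j)+4p^{-4}b_{\partial\kappa}(v-w_j)\le C(\ell)\,a_\kappa(v).
\]
Consequently $c_\kappa(v-\Pi_{\kappa,k}v)\le c_\kappa(v-w)\le\Lambda_0(\ell)a_\kappa(v)$ on $Y$, for a suitable $\Lambda_0(\ell)$. By the min-max principle, $e_\kappa(k)$ is at most the codimension of $Y$.
\end{proof}

\section{Condition number estimates}\label{sec:cond}

We first show that the cut-off operator $X_i$ is stable on $Z_i$.

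\begin{lemma}\label{lem:stable}
Under Assumption~\ref{ass:mesh}, $\dg{X_iz}^2\lesssim\Lambda\,\N_i(z)$ for all $z\in Z_i$.
\end{lemma}

\begin{proof}
Let $w=\Pi z$ and $y=z-w$, so that $X_iz=\theta_iw+\mathbf 1_{\Omega_i}y$. By \eqref{eq:sigma}, every $v\in V_h$ satisfies $\dg v^2\lesssim\sum_\kappa\rho_\kappa c_\kappa(v)$. The function $y$ vanishes outside $\T_i\cap\T_\Gamma$, so \eqref{eq:Z} gives
\begin{equation}\label{eq:y}
\dg y^2+\dg{\mathbf 1_{\Omega_i}y}^2\lesssim\sum_{\kappa\in\T_i\cap\T_\Gamma}\rho_\kappa c_\kappa(y)\lesssim\Lambda\,\N_i(z).
\end{equation}
From \eqref{eq:y}, \eqref{eq:Z} and the triangle inequality,
\[
\mathrm I:=\N_i(w)+\sum_{\kappa\in\T_i\cap\T_\Gamma}\rho_\kappa a_\kappa(w)\lesssim\Lambda\,\N_i(z).
\]
It remains to show that $\dg{\theta_iw}^2\lesssim\mathrm I$. For the gradient terms this follows from \eqref{eq:theta}, since $\theta_i=1$ on $\T_i\setminus\T_\Gamma$.

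For the jump terms we need only consider faces adjacent to an element of $\T_i$. A boundary face, or a face between two elements of $\T_i\setminus\T_\Gamma$, belongs to $\F_i$, and on it $|\jump{\theta_iw}|\le|\jump w|$. By \eqref{eq:rim}, any other face $F$ is shared by elements $\kappa^\pm$ with $\kappa^+\in\T_i\cap\T_\Gamma$. On such a face we write
\[
\theta_i^+w^+-\theta_i^-w^-=\theta_i^-(w^+-w^-)+(\theta_i^+-\theta_i^-)w^+ .
\]
The first term vanishes unless $\kappa^-\in\T_i$, in which case $F\in\F_i$. Its total contribution is thus bounded by a multiple of $\N_i(w)$. By \eqref{eq:sigma}, \eqref{eq:theta} and \eqref{eq:ba}, the total contribution of the second term is bounded by a multiple of
\[
\sum_{\kappa\in\T_i\cap\T_\Gamma}\rho_\kappa\,p^{-4}b_{\partial\kappa}(w)\lesssim\sum_{\kappa\in\T_i\cap\T_\Gamma}\rho_\kappa a_\kappa(w)\le\mathrm I.\qedhere
\]
\end{proof}

We can now state the main result.

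\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:mesh} hold. For every partition into subdomains, every elementwise constant $\rho>0$, every choice of degrees $p\le p_\kappa\le2p$ and every $\Lambda\ge2$,
\[
K(P_{ad})\lesssim\Lambda .
\]
Suppose moreover that $\nu_\kappa\le\nu$ for all $\kappa\in\T_\Gamma$, and let $\varepsilon\in(0,1)$. Then the following hold.
\begin{itemize}
\item[\rm(a)] If the elements of $\T_\Gamma$ are convex and $\ell$-regular and $\Lambda=\Lambda_0(\ell)$, then for every choice of degrees
\[
\dim V_0\le C(\ell)\,\nu N_\Gamma\,p^{d-2}\log^2p .
\]
\item[\rm(b)] For general elements, $\Lambda=2$ and a uniform degree $p_\kappa=k$, the bound
\begin{equation}\label{eq:dim}
\dim V_0\lesssim\varepsilon^{-1}\nu N_\Gamma\,p^{d-2}\log^2p
\end{equation}
holds for all but at most $\varepsilon p$ of the values $k=p,\dots,2p$.
\item[\rm(c)] For general elements and $\Lambda=2$, there are degrees $p\le p_\kappa\le(1+\varepsilon)p$, chosen on each element separately, for which \eqref{eq:dim} holds.
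\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:sumX} the spaces $V_i$ span $V_h$. We use the standard identity \cite[Chapter 2]{TW}
\begin{equation}\label{eq:lions}
\A_h(P_{ad}^{-1}v,v)=\min\Bigl\{\sum_{i=0}^{N_\HH}\A_h(v_i,v_i):\ v=\sum_{i=0}^{N_\HH}v_i,\ v_i\in V_i\Bigr\}.
\end{equation}
Each element belongs to a bounded number of the $\T_i$, so
\begin{equation}\label{eq:overlap}
\Bigl\|\sum_{i\ge1}v_i\Bigr\|_{h,\rho}^2\lesssim\sum_{i\ge1}\dg{v_i}^2\quad(v_i\in V_i),\qquad\sum_{i\ge1}\N_i(R_iv)\lesssim\dg v^2\quad(v\in V_h).
\end{equation}
The first inequality, together with \eqref{eq:norm} and \eqref{eq:lions}, gives $\lambda_{\max}(P_{ad})\lesssim1$.

Given $v\in V_h$, split $R_iv=z_i+w_i$ with $z_i\in Z_i$ and $w_i\in W_i$. By orthogonality, $\N_i(z_i)\le\N_i(R_iv)$. Set $v_i:=X_iz_i$ for $i\ge1$ and $v_0:=\sum_iX_iw_i\in V_0$. By \eqref{eq:sumX}, $v=\sum_{i\ge0}v_i$. Lemma~\ref{lem:stable} and \eqref{eq:overlap} give
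\[
\sum_{i\ge1}\dg{v_i}^2\lesssim\Lambda\dg v^2,\qquad\dg{v_0}^2=\Bigl\|v-\sum_{i\ge1}v_i\Bigr\|_{h,\rho}^2\lesssim\Lambda\dg v^2 .
\]
Hence $\lambda_{\min}(P_{ad})\gtrsim1/\Lambda$, which proves the condition number bound.

Statement (a) follows from \eqref{eq:V0} and Theorem~\ref{thm:convex}. For (b), by \eqref{eq:V0} and Theorem~\ref{thm:avg}, the sum of $\dim V_0$ over $k=p,\dots,2p$ is $\lesssim\nu N_\Gamma p^{d-1}\log^2p$, and Markov's inequality applies. For (c), let $p_\kappa$ minimize $e_\kappa(k)$ over the integers in $[p,(1+\varepsilon)p]$. There are at least $\varepsilon p$ of these, so Theorem~\ref{thm:avg} gives $e_\kappa(p_\kappa)\lesssim\varepsilon^{-1}\nu_\kappa p^{d-2}\log^2p$.
\end{proof}

\begin{remark}
The bound $K(P_{ad})\lesssim\Lambda$ does not depend on the number or the size of the faces. It needs no convexity, no elliptic regularity, and no alignment or quasi-monotonicity of $\rho$. The bounds on $\dim V_0$ are also independent of $\rho$.
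\end{remark}

\section{Sharpness of the coarse space dimension}\label{sec:sharp}

In this section we show that the power $p^{d-2}$ is not a shortcoming of our construction. Let $A$ be the matrix of $\A_h$ in a basis of $V_h$ each of whose functions is supported in one element.

\begin{definition}\label{def:reach}
A symmetric positive definite matrix $B$ has \emph{reach} $\HH$ and \emph{coarse rank} $N_0$ if $B=B_{\rm loc}+B_0$, where $\operatorname{rank}B_0\le N_0$ and $B_{\rm loc}$ does not couple elements at a distance greater than $\HH$.
\end{definition}

This covers additive Schwarz methods whose extended subdomains have diameter at most $\HH$, with any weights, any exact or inexact solvers, and any coarse space of dimension $N_0$, nested or not. The balanced variant is covered as well, with twice the rank.

We use the following grids; see Figure~\ref{fig:grid}. Write points as $(x,y)\in\R^{d-1}\times\R$, let $Q=(-1,1)^{d-1}$, and define the \emph{hourglass}
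\[
\widehat\kappa:=\{(x,y):\ |y|<1,\ |x|_\infty<w(y)\},\qquad w(y):=(1+|y|)/2 .
\]
It is star-shaped with respect to a ball. The rest of the cube $(-1,1)^d$ splits into $2(d-1)$ convex wedges, according to which of the numbers $\pm x_i$ is largest. The \emph{hourglass grid} is obtained by dividing $\Omega=(0,1)^d$ into $n^d$ equal cubes and splitting each of them in this way. It has no hanging nodes and satisfies Assumption~\ref{ass:mesh} uniformly in $n$, with $h=\sqrt d/n$, $N_h=(2d-1)n^d$ and $\nu_\kappa\le10$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.5]
\foreach \i in {0,1,2}{\foreach \j in {0,1,2}{
\begin{scope}[shift={(2*\i,2*\j)}]
\draw (-1,-1) rectangle (1,1);
\draw[fill=black!15] (-1,-1)--(1,-1)--(0.5,0)--(1,1)--(-1,1)--(-0.5,0)--cycle;
\end{scope}}}
\end{tikzpicture}
\caption{The hourglass grid for $d=2$ and $n=3$.}\label{fig:grid}
\end{figure}

\begin{theorem}\label{thm:lower}
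On the hourglass grid, let $\rho=1$ and $p_\kappa=p\ge4$. If $B$ has reach $\HH\ge h$ and coarse rank $N_0$, then
\[
K(BA)\gtrsim\Bigl(\frac h\HH\Bigr)^2\min\Bigl\{p,\ h^{-2},\ \Bigl(\frac{N_h\,p^{d-2}}{N_0}\Bigr)^2\Bigr\},
\]
where the last entry is omitted if $N_0=0$.
\end{theorem}

The proof rests on polynomials that concentrate at the two ends of the hourglass, and whose amplitudes at the two ends cannot be chosen independently. Let $L_j$ be the $L^2(-1,1)$-orthonormal Legendre polynomials and $L_\alpha(x):=\prod_iL_{\alpha_i}(x_i)$. Let $\mathcal I$ be the set of multi-indices $\alpha\in\mathbb N^{d-1}$ with $|\alpha|=p$ and all $\alpha_i\ge2$, so that $\#\mathcal I\eqsim p^{d-2}$. For $v\in\Pp_p$, define $\mathbf c(v)\in\R^{\mathcal I}$ by
\[
\mathbf c(v)_\alpha:=\int_Qv(x,y)L_\alpha(x)\dd x .
\]
This does not depend on $y$: a monomial of $v$ that contains $y$ has degree less than $p$ in $x$, and is therefore orthogonal to $L_\alpha$.

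\begin{lemma}\label{lem:hour}
There is a linear map $\mathcal E:\R^{\mathcal I}\to\Pp_p$ such that $u=\mathcal Eg$ satisfies $\mathbf c(u)=g$, $u(\cdot,1)=u(\cdot,-1)$, and
\[
\|u(\cdot,1)\|_{L^2(Q)}\lesssim|g|,\qquad\|\nabla u\|^2_{L^2(\widehat\kappa)}+p^2\|u\|^2_{L^2(\partial\widehat\kappa\cap\{|y|<1\})}\lesssim p\,|g|^2 .
\]
\end{lemma}

\begin{proof}
For $j\ge2$, the polynomial $\phi_j:=L_j-\sqrt{(2j+1)/(2j-3)}\,L_{j-2}$ vanishes at $\pm1$, has the parity of $j$, and satisfies $\phi_j'=\sqrt{4j^2-1}\,L_{j-1}$. Put $\phi(x):=\sum_{\alpha\in\mathcal I}g_\alpha\prod_i\phi_{\alpha_i}(x_i)$. Expanding the products and using orthonormality, we find
\[
\phi|_{\partial Q}=0,\qquad\int_Q\phi L_\alpha\dd x=g_\alpha,\qquad\|\phi\|_{L^2(Q)}\lesssim|g|,\qquad\|\nabla\phi\|_{L^2(Q)}\lesssim p|g| .
\]
We extend $\phi$ by a scaling that is classical in the theory of orthogonal polynomials \cite{Koornwinder}:
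\[
u(x,y):=\omega(y)^{p/2}\phi(\xi),\qquad\xi:=x/\sqrt{\omega(y)},\qquad\omega(y):=(1+y^2)/2 .
\]
Each monomial $x^\beta$ of $\phi$ has $p-|\beta|$ even, and becomes $x^\beta\omega^{(p-|\beta|)/2}$. Hence $u\in\Pp_p$. Also $u(\cdot,\pm1)=\phi$, so $\mathbf c(u)=g$. For $|y|\le1$,
\[
\omega-w^2=(1-|y|)^2/4,\qquad1/2\le\omega\le w\le e^{-(1-|y|)/2}.
\]
In particular $\xi\in Q$ on $\widehat\kappa$. The chain rule gives $|\nabla u|^2\lesssim\omega^p\bigl(p^2\phi(\xi)^2+|\nabla\phi(\xi)|^2\bigr)$, and therefore
\[
\|\nabla u\|_{L^2(\widehat\kappa)}^2\lesssim p^2|g|^2\int_0^\infty e^{-pt/2}\dd t\lesssim p|g|^2 .
\]
On the part $S$ of the lateral boundary where $x_1=w(y)$, we have $1-\xi_1\le1-\xi_1^2\le(1-|y|)^2/2$. Since $\phi$ vanishes at $\xi_1=1$, the value $\phi(\xi)^2$ is at most $1-\xi_1$ times the integral of $|\partial_1\phi|^2$ over $(-1,1)$ in the first variable. Thus
\[
\|u\|^2_{L^2(S)}\lesssim\|\nabla\phi\|^2_{L^2(Q)}\int_0^\infty t^2e^{-pt/2}\dd t\lesssim p^{-1}|g|^2 .
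\]
The other parts of the lateral boundary are treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L:=\lfloor n\HH\rfloor+1\eqsim\HH/h$. Then $B_{\rm loc}$ does not couple elements that are separated by $L$ layers of cubes. Rescaling the grid only multiplies $\A_h$ by a constant, so we may take the cubes to have side $2$.

\textbf{Step 1.} [Reduction to chains] The hourglasses form $n^{d-1}$ columns in the $y$-direction, with one hourglass of each column in each layer $j=1,\dots,n$. Let $M:=n^{d-1}\#\mathcal I$, so that $Mn\eqsim N_hp^{d-2}$. Consider sequences $g=(g_j)_{j=1}^n$ with $g_j\in\R^M$, extended by zero to all integers $j$. Write $|g|$ for the Euclidean norm and $(\partial g)_j:=g_{j+1}-g_j$, $j\in\mathbb Z$. For $v\in V_h$, let $\mathsf Cv$ be the sequence whose $j$th entry lists the vectors $\mathbf c(v|_\kappa)$ for the hourglasses $\kappa$ of layer $j$, in their local coordinates. Bessel's inequality on the horizontal faces, including those on $\partial\Omega$, and \eqref{eq:norm} give
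\begin{equation}\label{eq:chain1}
p^2|\partial\mathsf Cv|^2\lesssim\A_h(v,v)\qquad\forall\,v\in V_h .
\end{equation}
Conversely, given $g$, define $v_g$ by Lemma~\ref{lem:hour} on each hourglass and by zero on the wedges. Since $\mathcal E$ is linear and produces equal traces at both ends,
\begin{equation}\label{eq:chain2}
\mathsf Cv_g=g,\qquad\A_h(v_g,v_g)\lesssim p|g|^2+p^2|\partial g|^2 .
\end{equation}
Regarding $\mathsf C$ as a matrix, put
\[
\mathfrak a(g):=g^\top\mathsf CA^{-1}\mathsf C^\top g=\sup_{v\ne0}\frac{(g\cdot\mathsf Cv)^2}{\A_h(v,v)},\qquad\mathfrak b(g,g'):=g^\top\mathsf CB\mathsf C^\top g' .
\]
If $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $BA$, then $\lambda_{\min}\mathfrak a(g)\le\mathfrak b(g)\le\lambda_{\max}\mathfrak a(g)$.

\textbf{Step 2.} [Locality] Define the shift $\mathsf S$ by $(\mathsf Sg)_j:=g_{j-2L}$ for $1\le j\le n$. For any sequence $c$,
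\[
|(g-\mathsf Sg)\cdot c|=\Bigl|\sum_jg_j\cdot(c_j-c_{j+2L})\Bigr|\le2L\,|g|\,|\partial c| .
\]
Hence $\mathfrak a(g-\mathsf Sg)\lesssim L^2p^{-2}|g|^2$ by \eqref{eq:chain1}. Group the layers into consecutive blocks of length $L$. For $l=0,\dots,3$, let $g^{(l)}$ be the part of $g$ in the blocks whose number is congruent to $l$ modulo $4$. Suppose that
\begin{equation}\label{eq:kernel}
B_0\mathsf C^\top g^{(l)}=0,\qquad l=0,\dots,3 .
\end{equation}
The supports of $g^{(l)}$ and $\mathsf Sg^{(l)}$ are separated by full blocks, so \eqref{eq:kernel} implies $\mathfrak b(\mathsf Sg^{(l)},g^{(l)})=0$. Since $\mathfrak b$ is symmetric and positive semidefinite, it follows that
\begin{equation}\label{eq:bupper}
\mathfrak b(g)\le4\sum_l\mathfrak b(g^{(l)})\le4\sum_l\mathfrak b(g^{(l)}-\mathsf Sg^{(l)})\lesssim\lambda_{\max}L^2p^{-2}|g|^2 .
\end{equation}

\textbf{Step 3.} [Dimension count] Let $J:=\lfloor4N_0/M\rfloor+1$. If $J>n$, then $N_0\gtrsim N_hp^{d-2}$ and the claim follows from $K(BA)\ge1$. Otherwise, consider the span of the sequences
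\[
g_j=\sin\bigl(\pi ij/(n+1)\bigr)\,e\quad(1\le j\le n),\qquad1\le i\le J,\quad e\in\R^M .
\]
These are eigenvectors of the discrete Dirichlet Laplacian, so $|\partial g|\le(\pi J/n)|g|$ on their span. The span has dimension $JM>4N_0$, while \eqref{eq:kernel} imposes at most $4N_0$ linear conditions. Hence it contains some $g\ne0$ that satisfies \eqref{eq:kernel}. For this $g$, \eqref{eq:chain2} gives
\[
\mathfrak b(g)\ge\lambda_{\min}\frac{|g|^4}{\A_h(v_g,v_g)}\gtrsim\lambda_{\min}\frac{|g|^2}{p+p^2J^2/n^2}.
\]
Comparing with \eqref{eq:bupper}, we obtain $K(BA)\gtrsim L^{-2}(1/p+J^2/n^2)^{-1}$. The claim follows, since $J/n\lesssim h+N_0/(N_hp^{d-2})$.
\end{proof}

\begin{remark}\label{rem:sharp}
Suppose that $K(BA)\le K_0$ on the hourglass grid, and that $p$ and $h^{-2}$ exceed a sufficiently large multiple of $K_0(\HH/h)^2$. Then Theorem~\ref{thm:lower} forces
\[
N_0\gtrsim K_0^{-1/2}\,\frac h\HH\,N_h\,p^{d-2}.
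\]
With cubic subdomains of size $\HH$, the preconditioner of Section~\ref{sec:prec} has reach $\mathcal O(\HH)$ and $N_\Gamma\lesssim(h/\HH)N_h$. For the degrees covered by Theorem~\ref{thm:main}(b), with $\varepsilon$ fixed, its coarse space is therefore optimal in $h$, $\HH$ and $p$, up to the factor $\log^2p$.
\end{remark}

\begin{remark}
If the coarse space of an additive Schwarz method consists of piecewise polynomials of degree less than $p$ on $\T_h$, then $B_0\mathsf C^\top=0$ and \eqref{eq:kernel} is void. The proof with $J=1$ then gives $K(BA)\gtrsim(h/\HH)^2\min\{p,h^{-2}\}$, whatever the dimension of that space. In particular, the lowest-order coarse spaces of \cite{Pavarino,SMPZ} do not suffice on general polytopic grids.
\end{remark}

\begin{remark}
Three questions remain open: whether the exceptional degrees in Theorem~\ref{thm:main}(b) actually occur, whether the logarithms are needed, and whether a smaller coarse space suffices when all elements are convex. We also stress that the dimension bounds are asymptotic in $p$; the constant in $m\lesssim\log p$ has not been optimized.
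\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:pu}}\label{app:pu}

By scaling we may assume that $h=1$. We use Landau's kernel
\[
\varphi(x):=c_J\,(1-|x|^2/4)_+^J,\qquad m:=2J,
\]
where $J\ge2$ and $c_J$ normalizes the integral to one. For $|x|\le J^{-1/2}$ we have $(1-|x|^2/4)^J\ge3/4$, so $c_J\lesssim J^{d/2}$. Hence
\begin{equation}\label{eq:tail}
\int_{|x|\ge\eta}(\varphi+|\nabla\varphi|)\dd x\le CJ^{d/2+1}(1-\eta^2/4)^{J-1}\le p^{-2}
\end{equation}
for a suitable $J\le C(\eta)\log p$.

If $x\in\overline\kappa$ and $y\in\kappa^r$, then $|x-y|<2$. Thus $\varphi(x-y)$ is a polynomial of degree $m$ in $x$, and $\theta_j\in\Pp_m$. Since the $\chi_j$ sum to one on $\kappa^r$,
\[
\theta_{j_0}(x)=1-\int_{\kappa^r}\bigl(1-\chi_{j_0}(y)\bigr)\varphi(x-y)\dd y ,
\]
so $0\le\theta_j\le1$ for all $j$. Moreover,
\[
(\theta_j-\chi_j*\varphi)(x)=\int_{\R^d\setminus\kappa^r}\beta_j(y)\varphi(x-y)\dd y,
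\]
where $\beta_j=-\chi_j$ for $j\ne j_0$ and $\beta_{j_0}=1-\chi_{j_0}$. Here $|\beta_j|\le1$ and $|x-y|\ge\eta$. By \eqref{eq:tail}, this difference and its gradient are at most $p^{-2}$ in modulus on $\overline\kappa$. As $|\nabla(\chi_j*\varphi)|\le M$, the gradient bound follows. Finally, if $\chi_j$ vanishes on $B(x,r)$, then $(\chi_j*\varphi)(x)\le p^{-2}$ by \eqref{eq:tail}, and so $\theta_j(x)\le2p^{-2}$.\qed

\end{document}
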